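\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\find}{\operatorname{find}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}

\title{\sffamily\bfseries Multi-Hop Induction over Large Vocabularies\\
Needs Exponentially Many Heads\\ in Single-Layer Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many heads does one attention layer need to follow a chain of references through its context? For the $h$-hop induction-head task in the one-layer attention-only model, Rajaraman, Sundaram and Tesfaye proved a lower bound of $h$ heads and left open the gap to an exponential upper bound. We close this gap for large vocabularies. On strings of length $7h$, the task needs $2^{\Omega(h)}$ heads once the vocabulary is large enough, and $2^{O(h)}$ heads suffice for every vocabulary. For $h\ge12$ and any length $N\ge7h$, the lower bound is $h^{-2}\max\{2,N/(5h)\}^{h/3-4}$. The embedding, its dimension and the numerical precision are unrestricted.

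The same argument separates one layer from two. The parity of $m$ token equalities is computed by two attention-only layers with $m+1$ heads in total and constant dimension, whereas one layer needs $2^m/(4(m+1)^2)$ heads over large vocabularies.

The proof turns the parameters into generalized power series. Correctness forces the output to have exponentially many leading exponents in sufficiently general position, and differentiation shows that each head accounts for few of them. The required vocabulary size is finite and computable, but we give no explicit bound on it. In particular, we do not obtain an explicit function of $n$ bits that needs $2^{\Omega(n)}$ heads.
\end{abstract}

\section{Introduction}

The \emph{head complexity} of a task is the least number of heads with which one attention-only layer solves it. Rajaraman, Sundaram and Tesfaye~\cite{RST} studied this measure with no limit on dimension or precision. They showed that $n$-bit parity needs exactly $n$ heads, and that almost all Boolean functions need exponentially many. For explicit tasks their bounds are linear. They asked for a natural task with exponential head complexity, and for one that becomes cheap when layers are added. They also left open whether multi-hop induction, a standard model of in-context reasoning, needs linearly or exponentially many heads in the number of hops.

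Why are these questions difficult? A layer with $k$ heads outputs a sum of $k$ ratios. Clearing the denominators gives a polynomial of degree $k$ with exponentially many terms, and arguments that see only this polynomial have given bounds at most linear in the input size. Approximating the ratios one at a time is no help either. At unbounded precision they can cancel to arbitrarily high order, and the answer can sit in the remainder.

We overcome this difficulty for tasks that depend only on which tokens are equal, or on how they are ordered. Such a task makes sense over every vocabulary. We write $H_\infty$ for the supremum of its head complexity over all finite vocabularies. A lower bound on $H_\infty$ holds for all sufficiently large vocabularies, and an upper bound holds for all vocabularies.

\subsection{Summary of Results}

The lower bounds below are for one attention-only layer with a linear read-out. They allow arbitrary embeddings, dimension and real parameters.

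\begin{itemize}
\item \textbf{Multi-hop induction is exponential.} For $h\ge12$ hops on $N\ge7h$ tokens,
\[
h^{-2}\max\{2,N/(5h)\}^{h/3-4}\ \le\ H_\infty\ \le\ (2N+1)\tbinom{3N}{N}
\]
(Theorems~\ref{thm:hop-lb} and~\ref{thm:hop-ub}). Hence $H_\infty=2^{\Theta(h)}$ when $7h\le N=O(h)$, and $H_\infty=\Omega(N^{h/3-4})$ for fixed $h$.

\item \textbf{Blanks can replace the large vocabulary.} Over nine symbols, $2^{\Omega(h)}$ heads are needed even on strings with at most $6h$ non-blank tokens, provided the strings are long enough (Theorem~\ref{thm:sparse}).

\item \textbf{A second layer saves exponentially many heads.} The parity of $m$ equalities has $H_\infty\ge2^m/(4(m+1)^2)$. Two layers compute it over every vocabulary with $m+1$ heads and constant dimension (Theorem~\ref{thm:depth}).

\item \textbf{One general bound, which can be nearly tight.} These lower bounds all follow from Theorem~\ref{thm:main}. For the parity of $m$ order comparisons it gives $H_\infty\ge2^m/(4(m+1)^2)$, and $2^m$ heads suffice.
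\end{itemize}

This settles the multi-hop question of~\cite{RST} for large vocabularies, up to the constant in the exponent. It also answers their other two questions in the large-alphabet form of their model, with size measured in tokens. The Boolean forms of those questions remain open, because our vocabulary sizes come from a compactness argument and may be enormous.

\subsection{Closest Prior Work}

The bound of $h$ heads for $h$ hops in~\cite{RST} holds over five symbols. It is a degree argument, as are the bounds of Hsu~\cite{Hsu}, Hsu and Xu~\cite{HX}, and Viswanathan et al.~\cite{VDRS}. The resulting bounds are at most the number of tokens.

Kozachinskiy et al.~\cite{Strassen} bound the size of a one-layer transformer at infinite precision by a power of the split VC dimension. This quantity can grow with the vocabulary, so artificial tasks with unbounded $H_\infty$ are easy to write down. For the tasks studied here it is only $O(N\log N)$, since a tuple of at most $N$ tokens can be ordered relative to $n$ given tuples in only $(nN)^{O(N)}$ ways. Sanford, Hsu and Telgarsky~\cite{SHT1} show that for one hop the product of heads, dimension and precision is $\Omega(N)$. We know of no earlier superpolynomial bound for multi-hop induction that leaves dimension and precision free. Section~\ref{sec:related} has further discussion.

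\subsection{Overview of Techniques}

\paragraph{Separating scales (Section~\ref{sec:hahn}).} Suppose $k$ heads work for every vocabulary. Ramsey's theorem yields a solution that treats all increasing tuples of tokens alike. In such a solution, any parameter that varies with the token does so at infinitely separated scales. The output then becomes a generalized power series whose sign is that of its leading term.

\paragraph{Branching (Sections~\ref{sec:split} and~\ref{sec:many}).} The hard function is a parity of $m$ independent tests. For a single series to change sign when a test flips, its leading exponent must change. A softmax denominator offers another way, since its largest term can switch. However, each head reacts in this way to only one test, and a sum of such effects cannot produce parity. So all but one of the tests must branch the exponent.

\paragraph{Differentiating (Section~\ref{sec:few}).} The derivatives of order at most $D$ of one head span a space of dimension at most $2(D+1)$, regardless of the number of variables. Derivatives also read off leading exponents. Comparing the two counts gives the bound. This step is exact linear algebra, so cancellation between heads does not affect it.

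\section{Preliminaries}

\subsection{The model}

We use the model of~\cite{RST} with a finite vocabulary $\Sigma$ and joint embeddings. Token $a$ at position $p$ has an arbitrary row vector $v_{a,p}\in\R^d$. On input $X\in\Sigma^N$, put $v_p=v_{X_p,p}$. The logit of label $u$ is
\[
Z_u(X)=\sum_{j=1}^k\frac{\sum_p\exp(v_NA_jv_p^\top)\,\langle v_p,w_{j,u}\rangle}{\sum_p\exp(v_NA_jv_p^\top)},
\]
where the matrices $A_j$ and vectors $w_{j,u}$ are arbitrary. The output is the label with the largest logit. Ties are broken by a fixed order on labels.

\subsection{The tasks}

\paragraph{Multi-hop induction \cite{SHT2}.} Let $\find(p)$ be the largest $p'\le p$ with $X_{p'-1}=X_p$. Thus a hop moves to the token that follows the previous occurrence of the current token. The $h$-hop task asks for $X_{\find^h(N)}$, or for $\bot$ if some hop is undefined.

\paragraph{Alternating targets.} Fix $m,r\ge1$ and a linearly ordered set $A$. An input has $m$ groups. Group $i$ consists of a \emph{pointer} $x_i\in A$ and \emph{keys} $y_{i,1}<\dots<y_{i,r}$ in $A$. Pointers and keys are called \emph{slots}. The keys divide $A$ into $2r+1$ \emph{cells}: the $r$ keys themselves, called \emph{walls}, and $r+1$ open \emph{gaps}. Let $\tau_i$ be the cell containing $x_i$.

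\begin{definition}
An \emph{alternating target} is a function $f(x,y)=\prod_{i=1}^m\varphi_i(\tau_i)$ with $\varphi_i\in\{\pm1\}$, where no $\varphi_i$ is constant on a wall and its two adjacent gaps.
\end{definition}

In \emph{lookup parity}, $\varphi_i=-1$ exactly on the walls. Its case $r=1$ is \emph{equality parity}. In \emph{comparison parity}, $r=1$ and $\varphi_i=-1$ exactly when $x_i\le y_i$. The last two tasks are presented as the string $x_1y_1\cdots x_my_m\,?$.

\subsection{Scalar normal form}

Write $y_{i,0}=x_i$. A \emph{$k$-term representation} of $f$ on $A$, over an ordered field $R$, consists of functions $s^j_{i,l}:A\to R$ and $d^j_{i,l}:A\to R_{>0}$ such that
\begin{equation}\label{eq:rep}
F(x,y)=\sum_{j=1}^k\frac{\sum_{i=1}^m\sum_{l=0}^rs^j_{i,l}(y_{i,l})}{\sum_{i=1}^m\sum_{l=0}^rd^j_{i,l}(y_{i,l})}
\end{equation}
is nonzero and has sign $f(x,y)$ on every input.

\begin{lemma}\label{lem:scalar}
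Encode the inputs of $f$ on $[q]$ as strings of one length, so that the last token is fixed and each other token depends on at most one slot. Suppose a $k$-head layer outputs a fixed label $u_+$ when $f=1$ and a different fixed label $u_-$ when $f=-1$. Then $f$ has a real $k$-term representation on $[q]$.
\end{lemma}

\begin{proof}
In $Z_{u_+}-Z_{u_-}$, collect the terms of each numerator and denominator by slot. Share the constant terms equally among the slots. Every $d^j_{i,l}$ is then positive, because the last position contributes a positive constant. Tie-breaking allows the difference to vanish for only one of the two values of $f$. Adding a small constant of the right sign therefore makes all signs strict. The constant is absorbed by adding a multiple of the first denominator to the first numerator.
\end{proof}

\section{The Lower Bound for Alternating Targets}

\begin{theorem}\label{thm:main}
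For all $m,r\ge1$ there is $q_0$ such that, for $q\ge q_0$, every real $k$-term representation of an alternating target on $[q]$ has
\[
k\ \ge\ \frac{(r+1)^{m-1}}{2(rm+1)^2}.
\]
\end{theorem}

Representations restrict to smaller $q$, and only finitely many targets and values of $k$ are at issue. So we fix $f$ and $k$, assume that representations exist for \emph{every} $q$, and prove the inequality.

\subsection{Passing to power series}\label{sec:hahn}

For an ordered $\Q$-vector space $G$, the Hahn field $\R((t^G))$ consists of the sums $\sum_{g\in G}c_gt^g$ in which every nonempty subset of the support has a largest element. A nonzero element $u$ has a \emph{leading exponent} $\nu(u)$, and its sign is the sign of its leading coefficient. Let $J=(0,1)\cap\Q$. A \emph{relabeling} is a tuple $\pi=(\pi_1,\dots,\pi_m)$ of increasing bijections of $J$.

\begin{proposition}[Normal form]\label{prop:normal}
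There are a $\Q$-vector space $G_0$, finite-dimensional $\Q$-vector spaces $\Gamma_1,\dots,\Gamma_m$, and an ordering of the vector space
\[
G=G_0\oplus\bigoplus_{i\in[m],\,a\in J}\Gamma_i(a),\qquad\Gamma_i(a)=\{\gamma(a):\gamma\in\Gamma_i\}\text{ a copy of }\Gamma_i,
\]
with the following properties.
\begin{enumerate}
\item[(N1)] Every relabeling preserves the order of $G$. Here $\pi$ fixes $G_0$ and sends $\gamma(a)\in\Gamma_i(a)$ to $\gamma(\pi_ia)$.
\item[(N2)] The target has a $k$-term representation on $J$ over $\HH=\R((t^G))$. Each $s^j_{i,l}(a)$ and $d^j_{i,l}(a)$ arises from a fixed series with exponents in $G_0\oplus\Gamma_i$ by substituting $\gamma(a)$ for $\gamma$.
\end{enumerate}
\end{proposition}

\noindent\emph{The proof is in Appendix~\ref{app:normal}.} By (N1), the map $a\mapsto\gamma(a)$ is strictly monotone for $\gamma\ne0$. Relabelings act on $\HH$ as automorphisms of an ordered field, and $F(\pi x,\pi y)=\pi F(x,y)$.

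\subsection{Each head is sensitive to the cell of one pointer}\label{sec:split}

Fix $b_1<\dots<b_r$ in $J$ and set $y_{i,l}=b_l$ in every group. Walls and gaps now refer to these points, and we write $F(x)$. The induction below freezes some pointers, so we work with a set $I\subseteq[m]$ of \emph{active} coordinates, initially $[m]$.

A \emph{constant} is an element of $G$ with no component in $\Gamma_i(a)$ for $i\in I$ and $a$ in a gap. A \emph{monomial} is a tuple $g=(c,(\alpha_i)_{i\in I})$ with $c$ a constant and $\alpha_i\in\Gamma_i$. Its value at $x\in J^I$ is
\[
g(x)=c+\sum_{i\in I}\alpha_i(x_i)\in G.
\]
A \emph{series} $S$ assigns a real coefficient $S_g$ to each monomial. It \emph{converges at $x$} if every infinite sequence of distinct monomials in its support has a subsequence along which $g(x)$ strictly decreases. Equivalently, each value is taken finitely often and every nonempty set of values has a largest element. Then $S(x)=\sum_gS_gt^{g(x)}$ lies in $\HH$. Subseries, sums and products of convergent series converge.

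Call $x$ \emph{generic} if all its coordinates lie in gaps. At a generic point, distinct monomials have distinct values. Two points with the same cells differ by a relabeling that fixes the walls and is trivial on inactive groups. Such a relabeling fixes the constants and sends $g(x)$ to $g(\pi x)$. Hence comparisons between monomials, and convergence, depend only on the cells of $x$.

A \emph{box} is a set $B=\prod_{i\in I}B_i$, where each $B_i$ is a union of consecutive cells that begins and ends with a gap. Let $\vol(B)$ be the product over $i$ of the number of gaps in $B_i$.

\begin{lemma}\label{lem:walls}
A series that converges at all generic points of a box converges on the whole box.
\end{lemma}

\begin{proof}
Induct on the number of coordinates of $x$ that are walls. Suppose $x_i$ is the wall $b$, and choose $a<b<a'$ in the adjacent gaps. With the other coordinates fixed, write the value of a monomial at $x_i=z$ as $g(z)=e+\beta(b)+\alpha_i(z)$, where $\beta(b)$ is the $\Gamma_i(b)$-component of its constant. Let $\pi$ act on group $i$ only, fix the other walls, and send $b\mapsto a$ and $a'\mapsto b$. Then
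\[
g(a)+\pi g(a')=g(b)+\pi g(b).
\]
A sequence of distinct monomials from the support has a subsequence along which $g(a)$ and $g(a')$ both strictly decrease. Along it, $g(b)+\pi g(b)$ strictly decreases. Since $\pi$ preserves order, so does $g(b)$.
\end{proof}

\begin{definition}
A function $\Psi:B\to\HH$ is \emph{split} if
\begin{equation}\label{eq:split}
\Psi(x)=S_0(x)+\sum_{i\in I}S_{i,\tau_i}(x),
\end{equation}
where $\tau_i$ is the cell of $x_i$, the series $S_0$ converges on $B$, and $S_{i,\tau}$ converges on the slab $\{x\in B:x_i\in\tau\}$. It is \emph{regular} if all $S_{i,\tau}$ can be taken to be zero.
\end{definition}

\begin{lemma}\label{lem:split}
The function $F$ is split on $J^m$.
\end{lemma}

\begin{proof}
Consider one head. Its numerator is regular. Its denominator is $d_*+\sum_id_i(x_i)$, where $d_*>0$ collects the keys and $d_i=d^j_{i,0}>0$. Let $g_*$ be the leading exponent of $d_*$, which is a constant. Let $g_i$ be the leading monomial of $d_i$, whose constant lies in $G_0$.

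By (N1), the comparison of $g_i(x)$ with $g_{i'}(x)$ does not depend on $x$. A tie between them forces both to be the same constant, as they involve different groups. Choose $i$ with $g_i(x)$ largest. The comparison of $g_i(x)$ with $g_*$ depends only on the cell $\tau$ of $x_i$. Fix $\tau$, and if it is a wall, substitute that wall for $x_i$. Then $g_i$ can tie with $g_*$ only if they are the same monomial.

Leading coefficients are positive and cannot cancel. So on this slab the denominator equals $c\,t^{g(x)}(1+U(x))$ for one real $c>0$, one monomial $g$, and one convergent series $U$ whose monomials have negative values throughout the slab. Neumann's lemma~\cite{Neumann} says that, for the negative exponents of a Hahn series, the finite sums again form the support of a Hahn series and each arises in finitely many ways. Hence $\sum_{n\ge0}(-U)^n$ is a series that converges on the slab to $1/(1+U)$. The head is therefore given by one series on each slab $x_i\in\tau$. Summing over the heads gives~\eqref{eq:split}.
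\end{proof}

\subsection{Alternation forces many slopes}\label{sec:many}

Let $\Psi$ be split and $\Psi(x)\ne0$. The \emph{slope} of $\Psi$ at $x$ is the tuple of components of $\nu(\Psi(x))$ in the spaces $\Gamma_i(x_i)$, over the active $i$ with $x_i$ in a gap. We regard it as a vector in the direct sum of these $\Gamma_i$. It depends only on the cells of $x$.

We use only points with at most one coordinate on a wall. The generic points form the \emph{class} $\kappa=\varnothing$. The points with $x_i=b$ and all other coordinates in gaps form the class $\kappa=(i,b)$. Let $\mathcal A_\kappa(\Psi)$ be the finite set of slopes at points of class $\kappa$. For a finite subset $\mathcal A$ of a $\Q$-vector space, let $\rho_D(\mathcal A)$ be the dimension of the space of functions on $\mathcal A$ given by rational polynomials of degree at most $D$.

Say that $\Psi$ \emph{weakly represents} the target on $B$ if it is not identically zero and, for some fixed $\epsilon=\pm1$, every nonzero value $\Psi(x)$ has sign $\epsilon\prod_{i\in I}\varphi_i(\tau_i)$.

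\begin{proposition}\label{prop:many}
Let $\Psi$ be split and weakly represent the target on $B$. Let $D$ be at least the total number of walls in the intervals $B_i$. Then
\[
\sum_\kappa\rho_D(\mathcal A_\kappa(\Psi))\ \ge\ \frac{\vol(B)}{r+1}.
\]
If $\Psi$ is regular, then $\rho_D(\mathcal A_\varnothing(\Psi))\ge\vol(B)$.
\end{proposition}

\begin{proof}
Choose subspaces $\Lambda_i\subseteq\Gamma_i$ such that every monomial in~\eqref{eq:split} has $\alpha_i\in\Lambda_i$. We prove both statements by induction on $\sum_{i\in I}\dim\Lambda_i$. For regular $\Psi$ we use an expression with all $S_{i,\tau}=0$.

\step{Step 1: The base case.} If all $\Lambda_i$ vanish, then $\Psi(x)=c_0+\sum_ic_i(\tau_i)$ with $c_0,c_i(\tau)\in\HH$. Suppose two of the intervals $B_i$ contain walls. Each of the two corresponding functions $\varphi_i$ takes both signs. So every $x$ is a corner of a rectangle, in these two coordinates, on which the target has checkerboard signs. The alternating sum of $\Psi$ over the rectangle is zero, and its four terms weakly have the same sign. Thus $\Psi(x)=0$ for every $x$, a contradiction.

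Hence at most one $B_i$ contains a wall. Then $\vol(B)\le r+1$ and every point belongs to a class, so the first sum is at least $1$. If $\Psi$ is regular, it is a nonzero constant. Then there are no walls and $\vol(B)=1$.

\step{Step 2: The fastest group.} An \emph{increment} of $\gamma\in\Gamma_i$ is a difference $\gamma(a)-\gamma(a')$ with $a\ne a'$. Fix a basis of each $\Lambda_i$. Choose $i$ and a basis vector $\gamma\in\Lambda_i$ that maximize $|\gamma(2/3)-\gamma(1/3)|$. Let $C\subseteq G$ be the convex subgroup generated by the increments of all vectors in $\Lambda_{i'}$, for $i'\in I\setminus\{i\}$. Relabelings preserve $C$. Consequently, if one increment of a vector in $\Lambda_i$ lies in $C$, all of them do. Such vectors form a subspace $\Lambda_i'$.

By (N1), every increment of $\gamma$ is at least as large in absolute value as every increment of a basis vector of another group. An increment of $\gamma$ can be subdivided into arbitrarily many increments of the same sign. It therefore exceeds every element of $C$ in absolute value. So $\Lambda_i'\ne\Lambda_i$.

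For a monomial $g$ with exponents in the spaces $\Lambda_{i'}$, $i'\in I$, the image of $g(x)$ in the ordered group $G/C$ depends only on $x_i$. Call this function of $x_i$ the \emph{profile} of $g$. Profiles have two properties.
\begin{itemize}
\item[(P1)] The difference of two profiles is constant if their exponents $\alpha_i$ agree modulo $\Lambda_i'$. Otherwise it is strictly monotone.
\item[(P2)] Two distinct profiles are in the same strict order throughout any gap.
\end{itemize}
The first follows from the definition of $\Lambda_i'$. For the second, (N1) makes the sign of the difference constant on a gap. If that sign is zero, (P1) shows that the profiles are equal.

For $a\in B_i$, let $\lambda(a)$ be the largest class of $\nu(\Psi(x))$ modulo $C$, over $x\in B$ with $x_i=a$ and $\Psi(x)\ne0$. Put $\lambda(a)=-\infty$ if there is no such $x$. The maximum exists because the class depends only on the cells of the remaining coordinates.

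\step{Step 3: Removing cancelled terms.} Write $\Psi(x)=S_\tau(x)+T_\sigma(x)$. Here $\tau$ is the cell of $x_i$, $\sigma$ lists the other cells, $S_\tau=S_{i,\tau}$, and $T_\sigma$ is the rest of~\eqref{eq:split}. Note that $T_\sigma$ converges for every $x_i\in B_i$. Let $\mathcal P$ be the set of profiles $p$ with $p(a)>\lambda(a)$ for some $a$ in a gap of $B_i$. A superscript will denote the subseries with the indicated profiles. We claim that $x\mapsto T_\sigma^{\mathcal P}(x)$ is regular on $B$.

Fix $p\in\mathcal P$, with witness $a$ in the gap $\tau$. By (P2), only monomials of profile $p$ take values in the coset $p(a)$ when $x_i=a$. This coset lies above every exponent of $\Psi(x)$. Hence
\begin{equation}\label{eq:cancel}
S_\tau^p(x)+T_\sigma^p(x)=0\qquad\text{whenever }x_i=a.
\end{equation}
If $\sigma$ consists of gaps, then $x$ is generic, so $T_\sigma^p=-S_\tau^p$ as formal series. Thus $T_\sigma^p$ is the same series $T^p$ for all such $\sigma$, and $T_\sigma^{\mathcal P}$ is the same series $T^{\mathcal P}$. The latter converges at all generic points of $B$, and so on $B$ by Lemma~\ref{lem:walls}.

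For arbitrary $\sigma$, equation~\eqref{eq:cancel} says that $T_\sigma^p-T^p$ vanishes at points with cells $\sigma$ and $x_i=a$. Two monomials with equal values at such a point have the same $\alpha_i$, because $a$ lies in a gap. Their values therefore stay equal when $x_i$ changes. So $T_\sigma^p-T^p$ vanishes for every $x_i\in B_i$. Summing over $p\in\mathcal P$ proves the claim.

Now add $T^{\mathcal P}$ to each $S_\tau$, and delete all monomials with profile in $\mathcal P$ from the series that make up the $T_\sigma$. This preserves $\Psi$ and the form~\eqref{eq:split}. In the regular case $T^{\mathcal P}=0$, so each $S_\tau$ remains zero. Let $\mathcal T$ be the set of profiles still occurring in the series that make up the $T_\sigma$. We have arranged that
\begin{equation}\label{eq:below}
p(a)\le\lambda(a)\qquad\text{for all }p\in\mathcal T\text{ and all }a\text{ in gaps of }B_i.
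\end{equation}

\step{Step 4: The exceptional case.} Suppose some $a\in B_i$, in a cell $\tau$, has $\lambda(a)\ne-\infty$ and $\lambda(a)\ne p(a)$ for all $p\in\mathcal T$. This cannot happen in the regular case, where $S_\tau=0$.

Freeze $x_i=a$ and make $i$ inactive. On $B'=\prod_{i'\ne i}B_{i'}$, let $\Psi'$ be the part of $\Psi$ with exponents in the coset $\lambda(a)$. Only $S_\tau$ contributes to it, so $\Psi'$ is \emph{regular}. It is not identically zero, and wherever it is nonzero it has the same leading term as $\Psi$. Hence it weakly represents the target on $B'$. Since $\Lambda_i\ne0$, induction applies and gives
\[
\rho_D(\mathcal A_\varnothing(\Psi'))\ge\vol(B')\ge\vol(B)/(r+1).
\]
If $a$ is a wall, these slopes lie in $\mathcal A_{(i,a)}(\Psi)$. Otherwise they lie in a projection of $\mathcal A_\varnothing(\Psi)$. In both cases the required bound follows.

\step{Step 5: Branching.} In the remaining case, every finite value $\lambda(a)$ equals $p(a)$ for some $p\in\mathcal T$. Since $\Psi\not\equiv0$, the set $\mathcal T$ is nonempty. By~\eqref{eq:below} and (P2), on each gap $\lambda$ coincides with one member of $\mathcal T$, which is strictly largest there. By (P1), the gaps with a given largest member are consecutive.

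Thus $n-1$ walls cut $B_i$ into intervals $B_i^1,\dots,B_i^n$ with distinct largest profiles $p_1,\dots,p_n$, where possibly $n=1$. Choose a monomial $g_u$ of profile $p_u$. The $i$th exponents of $g_1,\dots,g_n$ are distinct modulo $\Lambda_i'$, since two distinct profiles with constant difference cannot both be largest somewhere. At a wall $b$ inside $B_i^u$, every other member of $\mathcal T$ is below $p_u$ on both sides of $b$. By (P1) it is also strictly below $p_u$ at $b$. In particular $\lambda(b)\le p_u(b)$.

Let $B^u$ be the box obtained by replacing $B_i$ with $B_i^u$. On it define
\[
\Psi_u(x)=t^{-g_u(x)}\cdot\bigl(\text{the part of }\Psi(x)\text{ with exponents in the coset }p_u(x_i)\bigr).
\]
This function is not identically zero. Since $\lambda\le p_u$ on $B_i^u$, wherever $\Psi_u$ is nonzero its leading term is that of $\Psi$ divided by $t^{g_u(x)}$. So it weakly represents the target on $B^u$.

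Moreover, $\Psi_u$ is split with $\Lambda_i$ replaced by $\Lambda_i'$. Indeed, from $T_\sigma$, and from $S_\tau$ for a gap $\tau$, we retain exactly the monomials of profile $p_u$. After division by $g_u$ their $i$th exponents lie in $\Lambda_i'$. For a wall $\tau=\{b\}$, we retain the monomials of $S_\tau$ whose profile equals $p_u$ at $b$, divide by $g_u$, and substitute $x_i=b$. This makes their $i$th exponents zero. If $\Psi$ is regular, so is $\Psi_u$. Induction therefore applies to each $\Psi_u$ with degree $D'=D-(n-1)$.

It remains to show that, for every class $\kappa$,
\begin{equation}\label{eq:add}
\rho_D(\mathcal A_\kappa(\Psi))\ \ge\ \sum_{u=1}^n\rho_{D'}(\mathcal A_\kappa(\Psi_u)).
\end{equation}
The set $\mathcal A_\kappa(\Psi)$ contains the translate of $\mathcal A_\kappa(\Psi_u)$ by the exponents of $g_u$. If $\kappa=(i,b)$, at most one box $B^u$ has points of class $\kappa$, and~\eqref{eq:add} follows. Otherwise, the $i$th components of the $n$ translates lie in $n$ distinct cosets of $\Lambda_i'$. Choose a linear functional that vanishes on $\Lambda_i'$ and separates these cosets. For each $u$, a polynomial of degree $n-1$ in this functional is $1$ on the $u$th translate and $0$ on the others. Multiplying it by polynomials of degree at most $D'$ proves~\eqref{eq:add}. Since $\vol(B)=\sum_u\vol(B^u)$, both statements follow.
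\end{proof}

\subsection{Few heads allow few slopes}\label{sec:few}

\begin{proposition}\label{prop:few}
For every class $\kappa$ and every $D\ge0$, we have $\rho_D(\mathcal A_\kappa(F))\le2k(D+1)$.
\end{proposition}

\begin{proof}
Let $I_\kappa$ be the set of coordinates that lie in gaps for class $\kappa$. For each slope $\alpha\in\mathcal A_\kappa(F)$, take a point of class $\kappa$ with that slope. Relabel the groups in $I_\kappa$, keys included, so that their pointers become $1/2$. This gives inputs $(x^*,y^\alpha)$ with the same pointers $x^*$, in which no key of a group in $I_\kappa$ equals $1/2$. Put $F_\alpha=F(x^*,y^\alpha)$ and $V=\bigoplus_{i\in I_\kappa}\Gamma_i(1/2)$. The $V$-component of $\nu(F_\alpha)$ is $\alpha$.

For a rational polynomial $P$ on $V$, let $\partial_P$ be the operator on $\HH$ that multiplies the coefficient of $t^g$ by $P(g_V)$, where $g_V$ is the $V$-component of $g$. Then $\partial_{PP'}=\partial_P\partial_{P'}$, and $\partial_P$ is a derivation when $P$ is a linear form. Comparing leading terms gives
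\begin{equation}\label{eq:euler}
\partial_PF_\alpha/F_\alpha=P(\alpha)+\text{terms with negative exponent}.
\end{equation}

Separating pointers from keys in~\eqref{eq:rep}, write
\[
F_\alpha=\sum_{j=1}^k\frac{s_j+s'_{j,\alpha}}{d_j+d'_{j,\alpha}}.
\]
The pointer terms $s_j,d_j$ do not depend on $\alpha$. The key terms $s'_{j,\alpha},d'_{j,\alpha}$ have no exponent with a $V$-component, so all our derivations annihilate them. For $\deg P\le D$, repeated use of the quotient rule yields
\[
\partial_PF_\alpha=\sum_{j=1}^k\sum_{e=1}^{D+1}\frac{u_{P,j,e}+v_{P,j,e}\,s'_{j,\alpha}}{(d_j+d'_{j,\alpha})^e},
\]
where $u_{P,j,e},v_{P,j,e}\in\HH$ do not depend on $\alpha$. So the matrix $(\partial_PF_\alpha/F_\alpha)_{P,\alpha}$ has rank at most $2k(D+1)$ over $\HH$. By~\eqref{eq:euler}, each nonzero minor of $(P(\alpha))_{P,\alpha}$ is the leading term of the corresponding minor of this matrix. The same rank bound therefore holds for $(P(\alpha))_{P,\alpha}$.
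\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:split}, Proposition~\ref{prop:many} applies to $F$ on $J^m$. Here $\vol(J^m)=(r+1)^m$, we may take $D=rm$, and there are $rm+1$ classes. With Proposition~\ref{prop:few} we obtain $(r+1)^{m-1}\le(rm+1)\cdot2k(rm+1)$.
\end{proof}

\begin{remark}
For fixed $k$ and $q$, the existence of a representation is a first-order sentence about the reals, and hence decidable. Trying $q=1,2,\dots$ therefore finds a valid $q_0$.
\end{remark}

\section{The Head Complexity of Multi-Hop Induction}

\subsection{Lower bound}

\begin{theorem}\label{thm:hop-lb}
Let $h\ge12$ and $N\ge7h$. Over every sufficiently large vocabulary, a one-layer attention-only model that solves $h$-hop induction on length $N$ has at least $h^{-2}\max\{2,N/(5h)\}^{h/3-4}$ heads.
\end{theorem}

\begin{proof}
We encode lookup parity on $[q]$ with $m=\lfloor(h-1)/3\rfloor$ groups, spending three hops on each. The chase carries the running parity $s\in\{0,1\}$.

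\step{The encoding.} Use distinct symbols $A_{i,s}(a)$ and $M_{i,s}(a)$ for $a\in[q]$, and $U_{i,s,l}$ for $0\le l\le r$. Let $O_{i,s}$ stand for $A_{i+1,s}(x_{i+1})$ if $i<m$, and for the output symbol $s$ if $i=m$. Block $i$ consists of the following five runs of two-token words, in this order. Each run ranges over $s\in\{0,1\}$ and, where $l$ appears, over $l\in[r]$.
\[
\begin{array}{lll}
(1)\ \ M_{i,s}(x_i)\;O_{i,s}\qquad&(2)\ \ U_{i,s,l}\;M_{i,1-s}(y_{i,l})\qquad&(3)\ \ U_{i,s,0}\;M_{i,s}(x_i)\\[3pt]
(4)\ \ A_{i,s}(x_i)\;U_{i,s,0}&(5)\ \ A_{i,s}(y_{i,l})\;U_{i,s,l}
\end{array}
\]
The string consists of copies of a padding symbol, then blocks $m,m-1,\dots,1$, then a tail. With $A=A_{1,0}(x_1)$ and three new symbols $z_1,z_2,z_3$, the tail is
\begin{equation}\label{eq:tail}
z_1\,A\,z_1,\qquad z_2\,A\,z_1\,z_2\,z_1,\qquad\text{or}\qquad z_3\,A\,z_2\,z_3\,z_1\,z_2\,z_1.
\end{equation}
These reach $A$ in one, two and three hops respectively. We choose the one that takes $h-3m$ hops.

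\step{The chase.} Suppose the chase is at $A_{i,s}(x_i)$, in the tail if $i=1$ and in run~(1) of block $i-1$ otherwise. The previous occurrence of this symbol is in block $i$.

If $x_i=y_{i,l}$, that occurrence is in run~(5). The next two hops reach $U_{i,s,l}$ in run~(5) and $M_{i,1-s}(x_i)$ in run~(2). The keys are distinct, so the previous occurrence of the latter symbol is in run~(1). The third hop reaches $O_{i,1-s}$.

If $x_i$ is not a key, the next two hops reach $U_{i,s,0}$ in run~(4) and $M_{i,s}(x_i)$ in run~(3). This symbol does not occur in run~(2), so the third hop reaches $O_{i,s}$.

After $h$ hops the output is thus the parity of the number of successful lookups. Each token depends on at most one slot and the last token is fixed, so Lemma~\ref{lem:scalar} and Theorem~\ref{thm:main} apply.

\step{Parameters.} The unpadded string has length at most $m(8r+12)+7$. Take $r+1=\lfloor(N-7)/(8m)-1/2\rfloor$. Since $N\ge7h$, we have $(N-7)/(8m)\ge3N/(8h)$, which gives $r+1\ge\max\{2,N/(5h)\}$. Finally, $rm+1\le(r+1)m$, so the number of heads is at least $(r+1)^{m-3}/(2m^2)\ge h^{-2}(r+1)^{h/3-4}$.
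\end{proof}

\subsection{Matching upper bound}

Identify the vocabulary with $[q]$, so that polynomials in the tokens make sense.

\begin{lemma}\label{lem:poly}
On $[q]^N$, a product of $n$ affine functions can be approximated arbitrarily well by a logit of a $2^n$-head layer. Any finite family of polynomials of degree at most $n$ can be approximated arbitrarily well by the logits of a layer with $(n+1)\binom{N+n}{N}$ heads.
\end{lemma}

\begin{proof}
For affine $\ell$ and small $\varepsilon$, write $1+\varepsilon\ell(X)=\sum_p\omega(X_p,p)$ with all $\omega(a,p)>0$. A one-hot joint embedding lets a head use these attention weights for every query, with value $c_u/(N\omega(a,p))$ for label $u$. The head then contributes $c_u/(1+\varepsilon\ell(X))$ to logit $u$, where the $c_u$ are arbitrary. Expanding in $\varepsilon$ gives
\[
\sum_{E\subseteq[n]}\frac{(-1)^{|E|}}{1+\varepsilon\sum_{e\in E}\ell_e}=n!\,\varepsilon^n\prod_{e=1}^n\ell_e+O(\varepsilon^{n+1}).
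\]
Dividing by $n!\,\varepsilon^n$ proves the first claim. When all $\ell_e$ are equal, only $n+1$ denominators occur. The second claim follows because the polynomials of degree at most $n$ have a basis of $\binom{N+n}{N}$ $n$th powers of affine functions.
\end{proof}

\begin{theorem}\label{thm:hop-ub}
For all $h$ and $N$ and every finite vocabulary, $(2N+1)\binom{3N}{N}=2^{O(N)}$ heads solve $h$-hop induction on length $N$.
\end{theorem}

\begin{proof}
To hop from $p$, compare $X_p$ with $X_{p-1},X_{p-2},\dots$ until a match $X_{p'}$ appears, and move to $p'+1$. The next scan starts at $p'$. So in the resulting decision tree, each path has at most $N-1$ answers ``unequal''.

Number the leaves $1,2,\dots$ lexicographically, with ``unequal'' before ``equal''. Let $Q_e$ be the product of $(X_{p'}-X_p)^2$ over the ``unequal'' answers on the path to leaf $e$. On any input, the leaf reached has $Q_e\ge1$, and every earlier leaf has $Q_e=0$.

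If leaf $e$ outputs $X_p$, put $\chi_{e,u}=1-2(X_p-u)^2$ for $u\in[q]$ and $\chi_{e,\bot}=-1$. If it outputs $\bot$, put $\chi_{e,\bot}=1$ and $\chi_{e,u}=-1$ otherwise. For small $\eta>0$, the polynomial $\sum_e\eta^eQ_e\chi_{e,u}$ is positive when $u$ is the correct label and negative otherwise. Its degree is at most $2N$, so Lemma~\ref{lem:poly} applies.
\end{proof}

\subsection{A fixed vocabulary with blanks}

\begin{theorem}\label{thm:sparse}
Let $h\ge3$ and $m=\lfloor(h-1)/2\rfloor$, and fix a vocabulary of nine symbols, one of them called blank. For all sufficiently large $N$, a one-layer attention-only model that solves $h$-hop induction on the length-$N$ strings with at most $6h$ non-blank tokens has at least $2^m/(4(m+1)^2)$ heads.
\end{theorem}

\noindent\emph{The proof is in Appendix~\ref{app:sparse}.} It encodes the value of a slot by the location of a short word.

\section{A Task That Forces Depth}

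In a two-layer attention-only model, each layer adds the outputs of its heads to the current vector at every position. The logits are linear functions of the final vector at the last position.

\begin{theorem}\label{thm:depth}
For one layer, equality parity and comparison parity on $m$ pairs satisfy
\[
\frac{2^m}{4(m+1)^2}\le H_\infty(\text{equality parity})\le4^m,\qquad
\frac{2^m}{4(m+1)^2}\le H_\infty(\text{comparison parity})\le2^m.
\]
Over every finite vocabulary, equality parity is computed by two attention-only layers with $1$ and $m$ heads, in an embedding dimension independent of $m$ and of the vocabulary.
\end{theorem}

\begin{proof}
The lower bounds are Lemma~\ref{lem:scalar} and Theorem~\ref{thm:main} with $r=1$. The upper bounds follow from Lemma~\ref{lem:poly}, applied to $\prod_i(x_i-y_i-\frac12)(x_i-y_i+\frac12)$ and to $\prod_i(x_i-y_i-\frac12)$, with the other logit zero.

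For two layers, embed $x_i$ as $(1,x_i,x_i^2,i,i^2)$ in one block of coordinates, and $y_i$ likewise in a second block. Add an indicator for the query, a scratch coordinate and an output coordinate. In the first layer, give the position of $y_i$ the score
\[
L\bigl(1-2(y_i-x_{i'})^2-2(i-i')^2\bigr)
\]
toward the position of $x_{i'}$, and let all other scores be zero. This is bilinear in the embeddings. The head writes into the scratch coordinate the total attention paid to $x$-positions. As $L\to\infty$, the scratch value at $y_i$ tends to the bit $e_i=\mathbf 1\{x_i=y_i\}$.

The second layer runs the parity construction of~\cite[Theorem~2]{RST} on these bits. Head $j\in[m]$ gives the position of $y_i$ weight $j/m+e_i$, using a score affine in $e_i$, and gives all other positions score tending to $-\infty$. Its limiting denominator is $c+j$, where $c=\sum_ie_i$. Values affine in $e_i$ make its numerator an arbitrary affine function of $c$. By partial fractions, the sum of the heads can be $P(c)/\prod_j(c+j)$ for any $P$ of degree at most $m$. Choose $P$ with sign $(-1)^c$ on $\{0,\dots,m\}$. There are finitely many inputs and all signs are strict, so large finite scores suffice.
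\end{proof}

\section{Conclusion}

Over large vocabularies, one attention-only layer needs exponentially many heads for multi-hop induction and for a parity of equalities, whatever its dimension and precision. For the second task, one extra layer reduces the count to linear. Two questions remain.

\paragraph{How large must the vocabulary be?} Suppose Theorem~\ref{thm:main} held for equality parity with $q=2^{\mathrm{poly}(m)}$. Writing tokens in binary would then give an explicit Boolean function with superpolynomial head complexity. Our proof gives no such estimate.

\paragraph{Long contexts.} For fixed $h$, our lower bound is polynomial in $N$, while the vocabulary-free upper bound is exponential. We do not know whether a constant number of hops can force a superpolynomial number of heads.

\section{Related Work}\label{sec:related}

\paragraph{Heads as a resource.} Tesfaye et al.~\cite{TKRS} separated one head from two at unbounded width, and~\cite{RST} extended this to an exact hierarchy. The sum-of-ratios form of a layer is used in~\cite{RST,Hsu,HX,VDRS,Strassen}. Head counts for symmetric Boolean functions are determined in~\cite{HX,VDRS}. Yu et al.~\cite{Yu} study head count for the approximation of real-valued functions.

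\paragraph{Induction and depth.} Induction heads were studied mechanistically in~\cite{Olsson}. The multi-hop task is due to Sanford, Hsu and Telgarsky~\cite{SHT2}, who solve it in $O(\log h)$ layers with feed-forward blocks. The lower bounds of~\cite{SHT1,Peng} allow feed-forward blocks but limit precision. Those of~\cite{Strassen} allow infinite precision but charge for the feed-forward block. Our results do not cover nonlinear read-outs.

\paragraph{Ramsey methods.} Hsu and Xu~\cite{HX} apply the Erd\H{o}s--Szekeres theorem to the attention weights of one head with values of bounded precision. Indiscernible sequences are a standard tool for collapse theorems in logic~\cite{BDLW}. Lemma~\ref{lem:basis} below is a version, for such sequences, of P\'or's universality theorem for vector sequences~\cite{Por}. Its cross-ratio step follows the one-dimensional analysis of Bukh and Matou\v{s}ek~\cite{BM}.

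\paragraph{Derivative methods.} Proposition~\ref{prop:few} adapts the partial-derivative method~\cite{NW}, in the form used for sums of powers of linear forms~\cite{Saxena}. Wronskians have similarly been used to control sums of products of sparse polynomials~\cite{KPT}. The step specific to attention is Proposition~\ref{prop:many}, with Lemma~\ref{lem:split}, which converts sign information into a rank bound in the presence of softmax denominators.

\appendix
\section{Deferred Proofs}

\subsection{The normal form (Proposition~\ref{prop:normal})}\label{app:normal}

\step{Step 1: Indiscernible sequences.} Let $\theta_i(a)$ list the numbers $s^j_{i,l}(a)$ and $d^j_{i,l}(a)$ for all $j,l$. We claim that there is a $k$-term representation on $\Q$, over some real closed field $R$, that is \emph{indiscernible}. This means that the sign of an integer polynomial in finitely many $\theta_i(a)$ is unchanged when an increasing map is applied to the indices of each group separately.

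By the compactness theorem, it suffices to treat finitely many polynomials and indices. Suppose each polynomial uses at most $n$ indices per group. Take a real representation on a very large $[q]$. Color each increasing $mn$-tuple by the signs of the polynomials, using its $i$th block of $n$ entries as indices for group $i$. Ramsey's theorem gives an arbitrarily large homogeneous set. Cut it into $m$ consecutive parts and use part $i$ for group $i$. This proves the claim.

Let $\nu$ be the natural valuation of $R$, written additively and oriented so that $\nu(u)>\nu(u')$ means $|u|>n|u'|$ for every integer $n$. Comparisons of valuations are also unchanged by increasing maps of the indices.

Let $K$ be the field generated by all $\theta_i(a)$ with $a\notin[0,1]$, and let $L_i=K(\theta_i(1/2))$. Replacing $1/2$ by $a\in J$ sends $e\in L_i$ to an element $e(a)\in R$. This map is an embedding of ordered fields over $K$.

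\step{Step 2: Separated bases.}

\begin{lemma}\label{lem:basis}
Every finite-dimensional $K$-subspace $E\subseteq L_i$ has a basis $e_1,\dots,e_n$ such that $\nu(e_{l+1}(a)/e_l(a))$ is strictly increasing in $a\in J$ for each $l<n$.
\end{lemma}

\begin{proof}
Let $\mathbf f=(f_1,\dots,f_n)$ be a basis. Its expressions involve finitely many generators of $K$. For small $\varepsilon>0$, none of their indices lies in $J'=(-\varepsilon,1+\varepsilon)\cap\Q$. So $\mathbf f(a)$ is defined and indiscernible on $J'$, and it lies in $K^n$ when $a\notin[0,1]$.

Any $n$ of the vectors $\mathbf f(a)$, at distinct indices, are linearly independent over $R$. Otherwise, by indiscernibility, there is $n'<n$ such that any $n'$ are independent and any $n'+1$ are dependent. Then $\mathbf f(1/2)$ lies in the span of $n'$ vectors $\mathbf f(a)\in K^n$ with $a<0$. A nonzero $K$-linear functional annihilates these, contradicting the independence of the $f_l$ over $K$. So a nonzero combination of the $f_l$ has at most $n-1$ zeros in $J'$.

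Choose $u_1<\dots<u_{n-1}<0$ and $1<z_1<\dots<z_{n-1}$ in $J'$, and put $u_0=-\varepsilon$ and $z_n=1+\varepsilon$. Let $e_l\in E$ be nonzero and vanish at $u_1,\dots,u_{l-1},z_l,\dots,z_{n-1}$.

Fix $l<n$. Both $e_l$ and $e_{l+1}$ lie in the plane of elements vanishing at $u_1,\dots,u_{l-1},z_{l+1},\dots,z_{n-1}$. This plane has a basis whose coefficients are rational in the values of $\mathbf f$ at those $n-2$ points. The ratio $g$ of its two basis elements is therefore defined and indiscernible on $(u_{l-1},z_{l+1})\cap\Q$. It is injective there by the bound on zeros. Hence it is monotone, and we may take it to be increasing. Up to a nonzero factor in $K$,
\[
\frac{e_{l+1}}{e_l}=\frac{g-g(u_l)}{g(z_l)-g}.
\]
For $a<a'$ in $J$, let $\delta_1,\delta_2,\delta_3>0$ be the successive differences of $g$ at $u_l,a,a',z_l$. From $a$ to $a'$, the displayed ratio is multiplied by $(1+\delta_2/\delta_1)(1+\delta_2/\delta_3)$. If $\delta_2<\delta_1$, then $\delta_3<\delta_2$ by indiscernibility. So this factor is always at least $2$. Subdividing $[a,a']$ shows that it exceeds every integer, which is the required monotonicity.

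Finally, for $l\ne l'$ and $c,c'\in K^\times$, the elements $ce_l(a)$ and $c'e_{l'}(a)$ have different valuations. Equality at one $a\in J$ would imply equality at all of them. Hence the $e_l$ are independent and form a basis.
\end{proof}

By the last paragraph of the proof, each nonzero element of $E$ is some $ce_l$ times a factor infinitesimally close to $1$. Apply this to the span of $1$ and $e\in L_i^\times$. Either $e$ is an element of $K$ times such a factor, or $\nu(e(a))$ is strictly monotone in $a$. In particular, $L_i$ and $K$ have the same residue field.

Let $G_0$ be the $\Q$-span of $\nu(K^\times)$, and let $\Gamma_i$ be a complement of $G_0$ in the $\Q$-span of $\nu(L_i^\times)$. The dimension of $\Gamma_i$ is at most the transcendence degree of $L_i$ over $K$, which is finite. The embedding $e\mapsto e(a)$ sends $\gamma\in\Gamma_i$ to a value $\gamma(a)$, strictly monotone in $a$ when $\gamma\ne0$.

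The sum $G=G_0+\sum_{i,a}\Gamma_i(a)$ is direct. Indeed, a linear relation persists when one of its finitely many indices is moved slightly from $a$ to $a'$. This gives $\gamma(a)=\gamma(a')$ for the corresponding term, so $\gamma=0$. Property (N1) follows from indiscernibility.

\step{Step 3: Embedding into series.} We use two standard results of Kaplansky~\cite{Kaplansky}; see also~\cite[Chapter~3]{ADH}. First, a real closed field with its natural valuation embeds as a valued field into the Hahn field on its residue field and value group. Second, in residue characteristic zero, the maximal immediate extension of a valued field is unique up to isomorphism over that field. (An extension is immediate if it has the same residue field and value group. Hahn fields are maximal.)

Let $\bar K\subseteq\bar L_i$ be the real closures in $R$. They have the same residue field $\Bbbk\subseteq\R$, and their value groups are $G_0$ and $G_0\oplus\Gamma_i$. Fix an embedding $\bar K\to\Bbbk((t^{G_0}))$. Choose positive $\zeta_1,\dots,\zeta_n\in\bar L_i$ whose valuations form a basis of $\Gamma_i$. Let $K'$ be generated over $\bar K$ by their rational powers. Distinct monomials in the $\zeta_l$ have distinct valuations modulo $G_0$. So $\zeta_l^c\mapsto t^{c\,\nu(\zeta_l)}$ extends our embedding to $K'$.

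Both $\bar L_i$ and $\Bbbk((t^{G_0\oplus\Gamma_i}))$ are immediate extensions of $K'$, and the latter is maximal. By uniqueness, the embedding extends to $\bar L_i$. It preserves order because positive elements of $\bar L_i$ are squares. Let $\hat\theta_i(a)$ be the image of $\theta_i(1/2)$ with $\gamma(a)$ substituted for each $\gamma\in\Gamma_i$. Its entries lie in $\HH$.

\step{Step 4: Signs are preserved.} Take a polynomial in finitely many $\theta_i(a)$ with $a\in J$. For each pair $(i,a)$, express the monomials in $\theta_i(a)$ that occur in a basis given by Lemma~\ref{lem:basis}. The polynomial becomes a $K$-linear combination of products, with one basis element for each pair $(i,a)$. Two different products have valuations that differ in some component $\Gamma_i(a)$. So the nonzero terms have distinct valuations, and the largest one determines the sign.

Each term keeps its sign and valuation when $\theta$ is replaced by $\hat\theta$. Hence so does the polynomial. Apply this to the $d^j_{i,l}(a)$ and to the numerator of~\eqref{eq:rep} over a common denominator. It shows that the $\hat\theta_i(a)$ form a $k$-term representation, which is (N2).\qed

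\subsection{Nine symbols (Theorem~\ref{thm:sparse})}\label{app:sparse}

The symbols are the blank, $z_1$, $z_2$, and $P^0_s,P^1_s,M_s$ for $s\in\{0,1\}$. We encode comparison parity on $[q]$, with $q$ large enough for Theorem~\ref{thm:main}. In block $i$, write $A_s=P_s^{\,i\bmod2}$ and $A'_s=P_s^{\,(i+1)\bmod2}$.

The block has $q$ consecutive frames of twelve positions. The first half of frame $x_i$ holds the word $A_0M_0A'_0A_1M_1A'_1$. The second half of frame $y_i$ holds the word $A_0M_1A'_1A_1M_0A'_0$. All other positions are blank. The string consists of blanks, then blocks $m,\dots,1$, then the tail from~\eqref{eq:tail} that reaches $A=P^1_0$ in $h-2m\in\{1,2\}$ hops.

A search for $A_s$ that enters block $i$ from the right lands on $M_{s'}$ in the right-hand word. Here $s'=s$ if $x_i>y_i$, and $s'=1-s$ otherwise. The next hop finds $M_{s'}$ in the left-hand word and lands on $A'_{s'}$. This is the leftmost occurrence of that symbol in the block, and it plays the role of $A_{s'}$ in block $i+1$. So the final output is one of two fixed symbols, determined by comparison parity.

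There are at most $12m+2(h-2m)+1\le6h$ non-blank tokens, and each position depends on at most one slot. Lemma~\ref{lem:scalar} and Theorem~\ref{thm:main} give the bound for every $N\ge12mq+5$.\qed

\end{document}
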